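# DelayMux: Convolutional Sequence Models Simulate Turing Machines with Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what convolutional sequence models can compute with a chain of thought. Our tool is DelayMux, a way to run arbitrarily many delay lines through a fixed number of filters. With it, a one-layer linear convolutional model simulates a Turing machine of space $S$ using $O(\log S)$ tokens per step and a window of length $O(S)$. To our knowledge, the best previous overhead for a model of constant bit-size was $O(S^\varepsilon)$, even with attention. We prove that logarithmic overhead is optimal for streaming simulation by convolutions that are computed exactly with a constant number of bits. We also show that uniform convolutional models generating $\tilde O(T)$ tokens decide exactly the languages in multitape Turing machine time $\tilde O(T)$.

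## 1 Introduction

Language models solve harder problems when they generate intermediate tokens before answering. For Transformers, this effect has a quantitative theory. At logarithmic precision, $O(T)$ tokens suffice to simulate $T$ steps of a Turing machine [15, 17]. These constructions compute the address of a tape cell and use attention to find the last token that wrote to it.

Convolutional models [2, 6, 19] have no such lookup. The weight that one position gives to another depends only on their distance, and all weighted terms are added together. These models are weak at associative recall [3]. On the other hand, a long filter need not have a small recurrent state, so the memory bounds that limit recurrent models [22] do not determine their power.

One known way to compute without addresses uses a fixed offset as a queue. Li and Wang used it to make Transformers of constant bit-size Turing complete. They spend $O(S)$ tokens per step of a machine with space $S$ [10], and $O(S^\varepsilon)$ tokens with a larger constant number of offsets [11]. Classical simulations with logarithmic overhead use storage at $\log S$ different scales [7, 18]. Giving each scale its own head or filter makes the model grow with $S$, while putting all scales in one filter adds their signals together.

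This leaves two questions. Can a model of constant size achieve logarithmic overhead? And which problems can a convolutional model solve with a given number of tokens? We answer them in two settings:

1. **Computation on a Stream:** A one-layer linear convolutional model simulates a machine of space $S$ with $O(\log S)$ tokens per step and window $O(S)$. Its vocabulary does not depend on $S$, and its filter entries lie in $\{0,-1\}$. Conversely, a model of any depth with $b$ bits per position needs $\Omega((\log S)/b)$ tokens for some step.

2. **Computation from a Prompt:** For every Turing machine with running time $T(n)\ge n$, a single linear model decides inputs of all lengths $n$ with $O((T+n\log\log n)\log T)$ tokens. Together with fast online convolution, this characterizes the power of convolutional chain of thought up to polylogarithmic factors.

The upper bounds also hold for one-layer hard-attention Transformers of constant bit-size. The table summarizes the simulations, omitting constant factors and the one-time cost of loading a prompt.

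| Construction | Access to the past | Bits per position | Window | Tokens per step |
|---|---|---|---|---|
| Merrill and Sabharwal [15] | attention by address | $\log T$ | $T$ | $1$ |
| Li and Wang [10] | fixed offset | $1$ | $S$ | $S$ |
| Li and Wang [11] | fixed offsets | $1$ | $S$ | $S^\varepsilon$ |
| **Theorems 3 and 7** | one convolution layer | $1$ | $S$ | $\log S$ |
| **Theorem 6** (streaming) | any convolutions | $b$ | any | at least $(\log S)/b$ |

### 1.1 Related Work

**Chain of thought.** Merrill and Sabharwal [15] place Transformers with $T\ge n$ generated tokens between time $T$ and time $\tilde O(T^2)$. Li et al. [13] simulate circuits at constant precision and logarithmic width. Malach [14] shows that linear next-token predictors are universal when their weights may vary with time. Joshi et al. [8] study time-invariant linear thresholds and simulate threshold circuits with a generation length exponential in the depth. Recall in attention-free models is studied in [3, 9, 22].

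**Techniques.** Our hierarchy of buffers is a streaming form of the oblivious stack [7, 18, 23], and [11] also uses geometrically growing queues. Power-of-two offsets are a familiar sparse attention pattern [12]. What is new in our upper bound is the separation of all scales after they have been summed.

Pippenger and Fischer [18] prove a logarithmic lower bound for oblivious online simulation on tapes. A convolution touches every scale at every step, so we count shared entropy instead of memory accesses. A similar count appears for tree codes in [4]. Our argument uses the observation of Agarwal et al. [1] that a prefix affects the next $m$ outputs of a convolution through only $m$ numbers. Proposition 9 is the known fast online convolution algorithm [1, 5, 16], implemented on tapes.

## 2 Setting

**Notation:** Logarithms are base two, and are read as at least $1$ inside $O(\cdot)$. We write $\tilde O(T)$ for $T\log^{O(1)}T$. Let $\mathcal P=\{2,4,8,\dots\}$, so that $\mathcal P-1=\{1,3,7,\dots\}$.

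**Machines:** Turing machines are deterministic and have finitely many tapes. A *stack machine* has a finite control and finitely many stacks. In each step it reads one input symbol and chooses, for each stack, to push, pop or do nothing. It then uses the popped symbols to choose a new state and an output. An empty stack returns a blank. With two stacks per tape, a stack machine simulates a Turing machine with constant-factor losses in time and space.

### 2.1 Convolutional Sequence Models

Let $x_0,x_1,\dots$ be tokens from a finite vocabulary $V$, where $x_0=\triangleright$ is a start token. Let $h^0_t=e(x_t)$ be the one-hot encoding. A model of depth $D$ computes

$$
c^\ell_t=\sum_{s=0}^{t}\Phi^\ell_{t+1-s}\,h^{\ell-1}_s,\qquad h^\ell_t=f^\ell(h^{\ell-1}_t,c^\ell_t),\qquad x_{t+1}=\arg\max_{a\in V}\,[h^D_t]_a .
$$

The filters $\Phi^\ell_d$ are integer matrices indexed by the *lag* $d\ge1$. This covers fixed-point numbers after scaling. The pointwise maps $f^\ell$ may contain gates, residual connections, normalization and MLPs. Sums are exact, over the integers or modulo an integer. The *window* is the largest lag with a nonzero filter. The model has *$b$ bits per position* if each tuple

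$$Y_t=(x_t,c^1_t,\dots,c^D_t)$$

takes at most $2^b$ values.

**Veto Models:** Our constructions use one linear layer:

$$
x_t=\arg\max_{a\in V}\Big[\beta+\sum_{d=1}^{t}\Phi_d\,e(x_{t-d})\Big]_a .
$$

Here $\Phi_d\in\{0,-1\}^{V\times V}$, and the bias $\beta$ has distinct rational entries in $(-1,0]$. We say that $a'$ *vetoes* $a$ at lag $d$ if $\Phi_d[a,a']=-1$. Whenever some token is not vetoed, the model generates the unvetoed token of largest bias.

### 2.2 Generation as Computation

**From a Stream:** The vocabulary contains input symbols, which the model never generates, and *reply* tokens, each labelled with an output. The environment appends an input symbol after $\triangleright$ and after each reply. A model simulates a stack machine *with delay $C$ up to height $S$* if, as long as no stack exceeds height $S$, each input is followed by at most $C-1$ generated tokens, the last of which is the correct reply.

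**From a Prompt:** The model starts from $\triangleright w_1\cdots w_n$. Some tokens are *answers*, labelled accept or reject, and the first generated answer is the decision.

A model is *uniform* if its depth, dimensions and vocabulary are constant, and polynomial-time algorithms compute $\Phi^\ell_d$ from $(d,n)$ and $f^\ell$ from its arguments and $(t,n)$. All numbers are given in binary, and any modulus is computed from $n$ in the same way. This allows the precision to grow with $n$. A model is *fixed* if nothing in it depends on $n$.

## 3 Efficient Simulation using DelayMux

A *wire* is a pair of integers $(s,t)$ with $s<t$. We call $s$ its source, $t$ its target and $t-s$ its length. A set $W$ of wires is *clean* for a set of lags $\Lambda$ if all its lengths lie in $\Lambda$ and

$$
(s,t),(s',t')\in W\ \text{ and }\ t'-s\in\Lambda\quad\Longrightarrow\quad s=s'.
$$

Thus a target that listens at all lags in $\Lambda$ hears only its own source. Subsets of clean sets are clean. If $W$ is clean for $\mathcal P$, then its *shortening* $\{(s,t-1):(s,t)\in W\}$ is clean for $\mathcal P-1$.

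DelayMux divides time into rounds of $P$ positions. Each offset in the first half of a round is a *lane*, and every lane gets its own delay.

**Proposition 1 (DelayMux).** *Let $P\ge1$ be a power of two. For each integer $0\le p<P/2$, choose an integer $e_p\ge0$ with $P2^{e_p}\ge2$. Then the wires*

$$
\big(P\tau+p,\ \ P(\tau+2^{e_p})+p\big),\qquad \tau\in\mathbb Z,\quad 0\le p<P/2,
$$

*split into twelve sets that are clean for $\mathcal P$, according to the color*

$$
\big(\tau \bmod 3,\ \ \lfloor 2\tau/2^{e_p}\rfloor \bmod 4\big).
$$

*Proof.* Take wires $(s,t)$ and $(s',t')$ of the same color, with parameters $(\tau,p)$ and $(\tau',p')$. Suppose $t'-s\in\mathcal P$, and write

$$
t'-s=P\rho+(p'-p),\qquad \rho=\tau'-\tau+2^{e_{p'}} .
$$

Since $\tau\equiv\tau'\pmod 3$, we have $\rho\ne0$. Since $|p'-p|<P/2$ and $t'-s>0$, it follows that $\rho\ge1$ and $t'-s>P/2$. A power of two above $P/2$ is a multiple of $P$. Hence $p'=p$ and $\rho=2^i$ for some $i\ge0$.

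Put $e=e_p$. By the second coordinate of the color, the number

$$
2(\tau'-\tau)/2^e=2^{i-e+1}-2
$$

is at distance less than $1$ from a multiple of $4$. If $i<e$, this number lies in $(-2,-1]$. If $i>e$, it equals $2$ modulo $4$. So $i=e$, which gives $\tau=\tau'$ and $s=s'$. ∎

### 3.1 Veto Models: From Wires to Tokens

A *circuit* has a finite set of values with a default value $\square$. It has *channels* $(\Lambda_1,W_1),\dots,(\Lambda_r,W_r)$, where $W_i$ is clean for $\Lambda_i$. Each position $t\ge1$ has an *instruction* $\iota_t$ from a finite set. The instruction lists the channels on which $t$ is a source and those on which it is a target. It also says whether $t$ reads an input, and specifies a function $g$. The value of position $t$ is

$$v_t=g(u_0,u_1,\dots,u_r).$$

Here $u_0$ is the input symbol read, and $u_i=v_s$ if $(s,t)\in W_i$ with $s\ge1$. All remaining arguments are $\square$.

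We turn a circuit into a veto model as follows. The vocabulary consists of $\triangleright$, the input symbols, an *idle* token, and the *circuit tokens* $(\iota,u_0,\dots,u_r)$. The value of a circuit token is $g(u_0,\dots,u_r)$.

The bias ranks circuit tokens highest, preferring those with fewer non-default arguments. The idle token comes next and is never vetoed. So the model never generates a vetoed token, an input symbol or $\triangleright$. There are three kinds of vetoes.

- **Wire vetoes.** A circuit token of value $v$ that is a source on channel $i$ vetoes, at every lag in $\Lambda_i$, all targets on channel $i$ with $u_i\ne v$.
- **Input vetoes.** An input symbol $\sigma$ vetoes, at every lag in a set $\Lambda_{\rm in}$, all reading tokens with $u_0\ne\sigma$.
- **Clock vetoes.** These enforce the schedule of instructions. We specify them in each application.

**Lemma 2.** *Place position $t$ of the circuit at time $o+t$. Suppose that at each of the times $o+1,\dots,o+t^\ast$:*

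1. *the clock vetoes exactly the circuit tokens with the wrong instruction;*
2. *no token at a time at most $o$ casts a wire veto;*
3. *if the position reads, at most one input symbol lies at a lag in $\Lambda_{\rm in}$.*

*Then the generated tokens have the values $v_1,\dots,v_{t^\ast}$, where a reading position receives the symbol in item 3, or $\square$ if there is none. This remains true if positions that lie on no wire are filled with input symbols.*

*Proof.* We use induction on $t$. Only circuit tokens with instruction $\iota_t$ survive the clock. Suppose $(s,t)\in W_i$. By cleanliness and item 2, the only position that can cast a veto on channel $i$ is $s$. If $s\ge1$, it forces $u_i=v_s$. Likewise, a visible input symbol forces $u_0$. No other argument is constrained, so the bias sets all the others to $\square$. ∎

### 3.2 Streaming Simulation: Logarithmic Delay

**Theorem 3.** *For every stack machine there is a vocabulary $V$ with the following property. For every $S\ge2$, some veto model over $V$ with window $O(S)$ simulates the machine with delay $O(\log S)$ up to height $S$.*

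*Over the integers this model has $O(\log\log S)$ bits per position. The same tokens are generated by a one-layer model modulo $2$ with $O(1)$ bits per position.*

We may assume $S=2^K$. The machine takes one step per round, and each stack is stored in levels $0,\dots,K$.

A *$j$-epoch* is an aligned interval of $2^j$ rounds. A *register* of level $j$ is a delay line: in each round it emits the symbol inserted $2^j$ rounds earlier and accepts a new one. By default it reinserts what it emits. It therefore holds a word of length $2^j$, which can be read or replaced during any $j$-epoch. Words travel top symbol first, at one symbol per round.

---

**Algorithm 1** Level $j$ of a stack

**State:** nine registers, and a list of occupied registers ordered from the top. Initially the list has four blank registers.

**In each round:**

1. If a $(j+1)$-epoch begins, let $\nu$ be the length of the list.
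   - If $\nu\le3$, send *pop* to level $j+1$ and append two free registers to the bottom of the list. They record the two halves of the returned word.
   - If $\nu\ge6$, send *push* to level $j+1$ and remove the bottom two registers from the list. Their words are sent in order, one per $j$-epoch. They are then free.
2. If a $j$-epoch begins, serve the command from level $j-1$, if any. Level $0$ serves the machine.
   - On *push*, put a free register on top of the list. It records the incoming word.
   - On *pop*, remove the top register from the list. Its word is returned during this epoch. It is then free.
3. Advance every register by one symbol.

Words pushed by level $K$ are discarded, and its pops return blanks.

---

The next two lemmas show that the algorithm is correct and that DelayMux can carry it. Their proofs are in Appendix A.

**Lemma 4.** *While the stack has height at most $2^K$, Algorithm 1 answers every pop of the machine correctly, in the round in which it is issued.*

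**Lemma 5.** *Fix a stack machine. For every $S=2^K\ge2$ there are a power of two $P\le20K$ and a circuit with the following properties.*

1. *In round $\tau\ge0$, position $P\tau+2$ reads the input of the machine. Position $P\tau+P$ holds its output, as long as no stack has exceeded height $S$. Position $P\tau+1$ lies on no wire.*
2. *Each lag set is $\{1\}$, $\mathcal P$ or $\mathcal P-1$, and each wire has length at most $40S$.*
3. *The instructions have a period $Q\le240S$ that is divisible by $P$ and by $6S$. They are computable in polynomial time from $t$ and $S$ in binary.*
4. *The value set, the instruction set and the number of channels do not depend on $S$.*

*Proof of Theorem 3.* Take the circuit of Lemma 5 and delete all lags above $40S$ from its lag sets. This preserves cleanliness. Set $o=0$ and $\Lambda_{\rm in}=\{1\}$. Tokens with an end-of-round instruction are the replies, so inputs arrive at the times $P\tau+1$.

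Add a flag to the instructions at multiples of $Q$. Call $\triangleright$ and all flagged tokens *markers*. At each lag $1\le d\le Q$, a marker vetoes every circuit token whose instruction differs from $\iota_d$. Inductively, exactly one marker lies at such a lag from time $t$, and this lag is congruent to $t$ modulo $Q$. So Lemma 2 applies. The delay is $P$ and the window is at most $240S$.

At any time, vetoes come from one marker and $O(\log S)$ other positions. Each convolution output therefore takes $O(\log S)$ values.

For the model modulo $2$, use one convolution coordinate for each pair of a token and a lag set. The lag sets are the $\Lambda_i$, the set $\Lambda_{\rm in}$, and the sets $\{d\le Q:\iota_d=\iota\}$. The coordinate counts the occurrences of the token at those lags. The pointwise map first finds the instruction from the marker counts. It then finds the arguments from the input counts and from the counts of sources on the channels on which the position is a target. Every count it consults is $0$ or $1$, so parities suffice. ∎

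### 3.3 A Matching Lower Bound

Consider the machine with one stack whose inputs are *push 0*, *push 1* and *pop*, and which outputs each popped bit.

**Theorem 6.** *If a convolutional model with $b$ bits per position simulates this machine with delay $C$ up to height $S\ge2$, then*

$$9\,bC\ \ge\ \log S-\log\log S-4 .$$

*This holds for every depth, window, choice of filters and choice of pointwise maps.*

The model must always be ready to pop its latest inputs. We show that those inputs can then be recovered from its upcoming convolution outputs even if no pop ever arrives. This creates redundancy at every time scale.

*Proof.* Set $i_0=\lceil\log(4\log S)\rceil$ and $I=\lfloor\log(S/C)\rfloor$. We claim that

$$8bC\ge I-i_0. \tag{1}$$

The theorem follows, since $I-i_0\ge\log S-\log C-\log\log S-4$ and $\log C\le bC$. To prove (1) we may assume $I>i_0$.

Feed the model pushes of independent uniform bits, and observe it at times $1,\dots,M$, where $M=C2^I\le S$. For an interval $J$, write $Y_J=(Y_t)_{t\in J}$.

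Fix $i_0\le i<I$, and put $m=C2^i$ and $k=2^{i-1}$. Consider adjacent intervals $J=[a-m,a)$ and $J'=[a,a+m)$ inside $[1,M]$. Let $Z$ be the last $k$ bits pushed before time $a$.

*First, $Y_J$ determines $Z$.* Any $C$ consecutive positions contain an input. So these $k$ pushes are among the tokens in $J$.

*Second, $Y_{J'}$ determines $Z$.* Applying the pointwise maps to $Y_{J'}$ gives every $h^\ell_t$ with $t\in J'$. By subtraction we obtain

$$
F^\ell_t:=\sum_{s<a}\Phi^\ell_{t+1-s}h^{\ell-1}_s=c^\ell_t-\sum_{s=a}^{t}\Phi^\ell_{t+1-s}h^{\ell-1}_s,\qquad t\in J' .
$$

These vectors are the prefix cache of [1]. They depend only on the tokens before time $a$. Given them and $x_a$, we can therefore run the model throughout $J'$ on any continuation of $x_0,\dots,x_a$.

Choose the continuation in which every further input is a pop. The first $k+1$ pops are answered by time $a+(k+2)C-1\le a+m-1$. Their replies reveal $Z$, after we skip the first reply if $x_a$ is itself a push.

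*Third, $Z$ has large entropy.* It is a block of $k$ consecutive bits among the first $S$ random bits. A union bound over its location gives $\Pr[Z=z]\le S2^{-k}$ for every $z$. Since $k\ge2\log S$, we have $H(Z)\ge k/2=m/(4C)$.

The mutual information between $Y_J$ and $Y_{J'}$ is at least $H(Z)$, because both determine $Z$. Hence

$$
H(Y_{J\cup J'})\le H(Y_J)+H(Y_{J'})-\frac{m}{4C}. \tag{2}
$$

Partition $[1,M]$ into intervals of length $C2^i$, and let $H_i$ be the sum of their entropies. Summing (2) over the $M/(2m)$ consecutive pairs gives $H_{i+1}\le H_i-M/(8C)$. Finally, $H_{i_0}\le bM$ and $H_I\ge0$. This proves (1). ∎

By Theorems 3 and 6, the optimal delay is $\Theta(\log S)$ for every sufficiently large constant $b$.

### 3.4 Limitations

Theorem 6 concerns worst-case delay on a stream. It does not bound amortized delay or the total number of tokens needed to answer a prompt. Its proof uses exact subtraction, so it does not cover saturating sums, floating-point sums or attention. The bounds match in modular arithmetic, while over the integers the bounds on $bC$ differ by a factor of $\log\log S$.

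Our vocabularies are large constants, and our filters are designed by hand. We make no claim that training finds these filters, or that a particular low-dimensional filter parameterization contains them.

## 4 Efficient Computation from a Prompt

**Theorem 7.** *Let a Turing machine decide a language in time $T(n)\ge n$ and space $S(n)\ge n$.*

- *(a) Over a vocabulary independent of $n$, there is for each $n$ a veto model with window $O(S)$ that decides all inputs of length $n$ within $O((T+n\log\log S)\log S)$ tokens.*
- *(b) A single fixed, uniform veto model decides all inputs within $O((T+n\log\log n)\log T)$ tokens.*

Two issues arise beyond Theorem 3. First, a prompt has one symbol per position, whereas the simulation reads one symbol per round. We circulate the prompt in a loop of odd length and sample it once per round. This gives a permutation of the prompt, which the simulated machine can undo. Second, a fixed model does not know how much space it needs. We run simulations of growing size, placed so that no wire lag connects two of them. Appendix A.3 gives the proof.

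The result transfers to attention and reduces the overhead $O(S^\varepsilon)$ of [11] to $O(\log S)$ with the same $O(S)$ window. Our positional code is denser than theirs, which marks only a constant number of offsets. It still takes only a constant number of values.

**Corollary 8.** *The token and window bounds of Theorems 3 and 7 are achieved by one-layer hard-attention Transformers of constant width and precision, with binary relative position encodings added to keys and values as in [21].*

*Proof.* Use one head for each pair of tokens $(a,a')$. For the token $x$ at lag $d$, let both the score and the value be

$$\mathbf 1[x=a']+\mathbf 1[\Phi_d[a,a']=-1].$$

Under any treatment of ties, the head returns the largest score $m_{a,a'}\in\{0,1,2\}$. This equals $2$ exactly when some occurrence of $a'$ vetoes $a$. The logits $\beta_a-\sum_{a'}\mathrm{ReLU}(m_{a,a'}-1)$ therefore select the same token as the veto model. ∎

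In the other direction, fast online convolution limits what any uniform model can do.

**Proposition 9.** *If a uniform convolutional model decides a language within $T(n)\ge n$ tokens, then a Turing machine decides it in time $\tilde O(T)$.*

Appendix A.4 gives the implementation. The two directions together yield the characterization.

**Corollary 10.** *For every $T(n)\ge n$, the following decide the same languages:*

1. *uniform convolutional models of any constant depth, with $\tilde O(T)$ tokens;*
2. *fixed, uniform, one-layer linear convolutional models, with $\tilde O(T)$ tokens;*
3. *Turing machines running in time $\tilde O(T)$.*

*Moreover, for all $1\le\alpha<\alpha'$, some language is decided by a model as in item 2 with $O(n^{\alpha'})$ tokens, but by no uniform convolutional model with $O(n^\alpha)$ tokens.*

*Proof.* Item 2 is a special case of item 1. Proposition 9 takes item 1 to item 3, and Theorem 7(b) takes item 3 to item 2.

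For the last claim, choose rationals $\alpha_1,\alpha_2$ with $\alpha<\alpha_1<\alpha_2<\alpha'$. By the time hierarchy theorem [7], some language is decidable in time $O(n^{\alpha_2})$ but not in time $O(n^{\alpha_1})$. Apply Theorem 7(b) and Proposition 9 to it. ∎

## 5 Conclusions

A fixed number of filters can carry delay lines at every scale without interference. As a result, a linear convolutional model simulates general computation with logarithmic overhead, and this overhead is optimal for streaming simulation with exact constant-size sums. Up to polylogarithmic factors, the length of a convolutional chain of thought is the same resource as Turing machine time. Once that length is at least the prompt length, depth and gating save only a polylogarithmic factor. It remains open whether constant amortized overhead is possible.

## References

[1] N. Agarwal, X. Chen, E. Dogariu, D. Shah, H. Strauss, V. Feinberg, D. Suo, P. Bartlett, E. Hazan. FutureFill: Fast generation from convolutional sequence models. arXiv:2410.03766, 2024.

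[2] N. Agarwal, D. Suo, X. Chen, E. Hazan. Spectral state space models. arXiv preprint, 2023.

[3] S. Arora et al. Zoology: Measuring and improving recall in efficient language models. ICLR, 2024.

[4] G. Cohen, L. Schulman, P. Srivastava. The rate-immediacy barrier for explicit tree code constructions. arXiv preprint, 2025.

[5] M. Fischer, L. Stockmeyer. Fast on-line integer multiplication. JCSS, 1974.

[6] A. Gu, K. Goel, C. Ré. Efficiently modeling long sequences with structured state spaces. ICLR, 2022.

[7] F. Hennie, R. Stearns. Two-tape simulation of multitape Turing machines. JACM, 1966.

[8] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.

[9] Y. Koren, A. Ben-Kish, R. Giryes, L. Wolf, I. Zimerman. On the recall scaling laws in Mamba: A theoretical and mechanistic study via hashing. arXiv:2609.07681, 2026.

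[10] Q. Li, Y. Wang. Constant bit-size Transformers are Turing complete. NeurIPS, 2025.

[11] Q. Li, Y. Wang. Efficient Turing machine simulation with Transformers. arXiv preprint, 2025.

[12] S. Li et al. Enhancing the locality and breaking the memory bottleneck of Transformer on time series forecasting. NeurIPS, 2019.

[13] Z. Li, H. Liu, D. Zhou, T. Ma. Chain of thought empowers Transformers to solve inherently serial problems. ICLR, 2024.

[14] E. Malach. Auto-regressive next-token predictors are universal learners. ICML, 2024.

[15] W. Merrill, A. Sabharwal. The expressive power of Transformers with chain of thought. ICLR, 2024.

[16] C.-A. Oncescu, S. Purandare, S. Idreos, S. Kakade. Flash Inference: Near linear time inference for long convolution sequence models and beyond. arXiv preprint, 2024.

[17] J. Pérez, P. Barceló, J. Marinkovic. Attention is Turing-complete. JMLR, 2021.

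[18] N. Pippenger, M. Fischer. Relations among complexity measures. JACM, 1979.

[19] M. Poli et al. Hyena hierarchy: Towards larger convolutional language models. ICML, 2023.

[20] A. Schönhage, V. Strassen. Schnelle Multiplikation großer Zahlen. Computing, 1971.

[21] P. Shaw, J. Uszkoreit, A. Vaswani. Self-attention with relative position representations. NAACL, 2018.

[22] K. Wen, X. Dang, K. Lyu. RNNs are not Transformers (yet): The key bottleneck on in-context retrieval. ICLR, 2025.

[23] S. Zahur, D. Evans. Circuit structures for improving efficiency of security and privacy tools. IEEE Symposium on Security and Privacy, 2013.

## A Deferred Proofs

### A.1 Proof of Lemma 4

First consider the algorithm with infinitely many levels. Let $I_j$ be the ideal stack defined by the commands and words that level $j$ receives. It is an infinite word, initially blank, and each push or pop adds or removes $2^j$ symbols at its front. Call level $j$ *faithful* if each of its pops returns the word removed from $I_j$.

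Suppose level $j+1$ is faithful. We show that level $j$ is faithful, and that at the start of every $(j+1)$-epoch

$$
2\le\nu\le7,\qquad I_j=(\text{the listed words of level }j)\cdot I_{j+1}. \tag{3}
$$

This holds initially. Assume it holds at the start of some $(j+1)$-epoch. After line 1 the list has four or five entries. The identity in (3) remains true if we regard the exchange with level $j+1$ as already complete.

Line 2 is executed twice during the epoch. Its pops can reach only the top two entries, or a word pushed during the first of the two $j$-epochs. All these words are complete when they are needed, since only the bottom two entries can be waiting for level $j+1$. So the pops are correct. At the end of the epoch the exchange is complete and the list has between two and seven entries, which restores (3). At most $5+2+2=9$ registers are in use, counting two pushes and two outgoing words.

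Level $j$ sends no command during its first $2^{j+1}$ rounds. Over any finite horizon, all sufficiently high levels are therefore faithful. Downward induction shows that every level is faithful.

It remains to remove the levels above $K$. At the start of a $(K+1)$-epoch, (3) holds for all $j\le K$. Any word that level $K$ exchanges with level $K+1$ in this epoch lies, at that moment, below at least two words of length $2^K$ in $I_0$. It is therefore blank. Discarding these words and returning blanks changes nothing. ∎

### A.2 Proof of Lemma 5

We describe one stack. The other stacks use further components of the same values.

**Lanes.** Let $E=K-\lfloor\log K\rfloor$. Give level $j$ a group of $2^{\max(0,j-E)}$ consecutive lanes, each with a delay of $2^{\min(j,E)}$ rounds. Place the groups in increasing order of $j$, starting at offset $2$. The number of lanes is

$$(E+1)+(2^{K-E+1}-2)\le3K.$$

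Let $P$ be the least power of two with $P\ge6K+4$. Then all lanes have offsets below $P/2$. Also $P\le20K$ and $S\le P2^E\le40S$.

**Wires.** We use four families.

- Every lane has a *long wire* with its assigned delay.
- The first lane of each group has a *state wire* with a delay of one round.
- Every long or state wire whose target has offset at least $3$ is accompanied by its shortening. Thus each lane also sees what is about to arrive at the next lane.
- Wires of length one join the positions $P\tau+2,\dots,P\tau+P$.

By Proposition 1, the first three families split into $48$ clean channels. The last family is clean for $\{1\}$. A wire from a negative round delivers $\square$, which we interpret as blank symbols or as the initial state.

**Registers.** Level $j$ inserts its nine symbols on the long wire of its last lane. When they arrive, the preceding lane sees them through the shortened wire and sends them along its own long wire in the same round. This continues until they arrive at the first lane of the group, where they are emitted. The total delay is $2^{\max(0,j-E)}2^{\min(j,E)}=2^j$ rounds, as required.

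**Control.** The state of a level consists of its list, the current roles of its registers, and the parity of its epoch. This is a constant amount of information, and it travels on the state wire.

The first lane of level $j$ receives three items from the preceding position: whether a $j$-epoch begins, the command of level $j-1$, and the symbol currently pushed by level $j-1$. From these, its old state and its emitted symbols, it computes its new state and the corresponding three items for level $j+1$. It passes all this information along the group on the wires of length one.

To choose the symbols to insert, the last lane also needs the symbol returned by level $j+1$. Through the shortened wires it sees the old state and the emitted symbols of level $j+1$. It already knows the items being sent to that level. So it can compute the returned symbol itself. At level $K$ this symbol is blank.

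Level $0$ has a single lane, at offset $2$, and a $0$-epoch begins in every round. This lane also stores the state of the machine, reads the input and performs the machine's step. The output is passed along to position $P\tau+P$. Lemma 4 now gives item 1.

**Instructions.** An instruction depends only on the role of the position and on the colors of its wires. There are a constant number of roles, such as being first or last in a group. The colors have period $6\cdot2^E$ in $\tau$. So we may take $Q=6P2^E\le240S$, which is divisible by $P$ and by $6S$. Roles and colors are computed by elementary arithmetic on $t$ and $S$. This proves items 2–4. ∎

### A.3 Proof of Theorem 7

**Loading the prompt.** Consider the circuit of Lemma 5 with height parameter $S'$. Let $N\ge4$ be a power of two with $n+3\le N\le S'$, and put $q=N-1$. Using two new symbols $\#_0$ and $\#_1$, define

$$y_0y_1\cdots y_{q-1}=\#_0\,\#_1\,w_1\cdots w_n\,\square\cdots\square .$$

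Add to the value of each position $t\ge2$ a component equal to $y_{(t-2)\bmod q}$, as follows.

- Positions $2$ and $3$ hold constants.
- For $1\le i\le N-3$, position $3+i$ reads $w_i$, or $\square$ if $i>n$. These are now the only reading positions.
- Every position $t>N$ copies this component from position $t-q$.

The copying wires are shortenings of wires of length $N$. By Proposition 1 with round length one, they split into twelve channels that are clean for $\mathcal P-1$. Their colors have period $6N$, which divides $Q$. So the instructions still have period $Q$ after position $N$.

In round $\tau$, give the stack machine the new component at position $P\tau+2$ as its input. It receives

$$z_\tau=y_{P\tau\bmod q}.$$

Since $q$ is odd, $\#_0$ occurs at $\tau=0$ and next at $\tau=q$. The machine can therefore store $z_0,\dots,z_{q-1}$ without knowing $q$.

It then repeatedly applies the perfect shuffle defined by $z'_{2i\bmod q}=z_i$, until $\#_1$ is at index $1$. A shuffle interleaves the two halves of the word and takes $O(q)$ steps. It turns the word $(y_{2a\tau\bmod q})_\tau$ into $(y_{a\tau\bmod q})_\tau$. The latter has $\#_1$ at index $1$ exactly when $a\equiv1\pmod q$, and then it equals $y$. So at most $\log P$ shuffles are needed.

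Thus the machine recovers $w$ within $AN\log P$ steps and $O(N)$ space, for a constant $A\ge1$. It then simulates the Turing machine. Once that machine halts, it outputs the verdict in every step. This stack machine does not depend on $n$, $N$ or $P$.

**Part (a).** Take the least admissible $N$. Choose a power of two $S'=O(S(n))$ that is at least $N$ and bounds all stack heights. Delete all lags above $40S'$ from the channels. Set $o=n$ and $\Lambda_{\rm in}=\{n+3\}$, so that position $3+i$ sees the token at time $i$.

Flag the instructions at positions divisible by $Q$. For $1\le d\le Q$, let $\triangleright$ enforce $\iota_d$ at lag $n+d$, and let flagged tokens enforce $\iota_{Q+d}$ at lag $d$. Here enforcing an instruction means vetoing all circuit tokens with another one. Since $N\le Q$, this enforces the whole schedule, and Lemma 2 applies.

The answers are the end-of-round tokens that hold a verdict. The window is $O(n+Q)=O(S)$. The first answer appears after $O(T+n\log P)$ rounds of $P=O(\log S)$ tokens each.

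**Part (b).** We run a sequence of stages. For stage $m$, make the following choices.

- Let $K_m$ be the largest $K$ with $20K2^K<4^m$. Put $S_m=2^{K_m}$, and let $P_m$ be the corresponding round length.
- Let $N_m$ be the largest power of two with $AN_m\log P_m\le S_m/2$.
- Put $o_m=3\cdot4^m$ and $t_m=o_m+S_mP_m<4^{m+1}$.

We use all $m\ge m_0$, where the constant $m_0$ ensures that $N_m\ge4$.

Stage $m$ runs $S_m$ rounds of the circuit with parameters $(S_m,N_m)$ at times $o_m+1,\dots,t_m$. No stack can exceed height $S_m$ in this many rounds. The instruction at time $t_m$ is flagged as *final*, and the answers are the final tokens that hold a verdict.

The token $\triangleright$ serves as the clock. At lag $t$ it enforces the instruction scheduled for time $t$, and outside the stages it vetoes all circuit tokens. We use the full lag sets $\{1\}$, $\mathcal P$ and $\mathcal P-1$, together with $\Lambda_{\rm in}=\{o_m+3:m\ge m_0\}$. In addition, every input symbol vetoes all answers at the lags

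$$d_m=t_m-(N_m-2),\qquad m\ge m_0 .$$

Nothing here depends on $n$, and each filter entry is computable in polynomial time from its lag.

An answer can be generated only at one of the times $t_m$. If $n\ge N_m-2$, then time $N_m-2$ holds an input symbol, which vetoes every answer at time $t_m$.

Suppose instead that $n\le N_m-3$. Then the prompt ends before stage $m$ begins. We check that nothing disturbs this stage.

- *Wire vetoes.* A circuit token from an earlier stage lies at a time in $[4,4^m)$. Its distance to any time in stage $m$ is strictly between $2\cdot4^m$ and $4^{m+1}-1$. No lag in $\{1\}\cup\mathcal P\cup(\mathcal P-1)$ is in this range.
- *Input vetoes.* At the reading time $o_m+3+i$, the lag $o_m+3$ points to time $i$. Smaller lags in $\Lambda_{\rm in}$ point to times above $o_m-o_{m-1}>n$. Larger lags point before time $0$.
- *Answer vetoes.* The distances from the input symbols to $t_m$ lie strictly between $d_m$ and $t_m$. This interval contains no $d_{m'}$, because $o_{m'}<d_{m'}<t_{m'}$ for every $m'$.

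By Lemma 2, the stage is simulated correctly. Hence every generated answer is correct.

An answer is generated once $N_m\ge n+3$ and $S_m/2$ exceeds the $O(T(n))$ steps needed to simulate the Turing machine. We have $S_m=\Theta(4^m/m)$ and $N_m=\Theta(S_m/\log\log S_m)$. The first such stage therefore has $S_m=O(T+n\log\log n)$. It ends before time

$$4^{m+1}=O(S_m\log S_m)=O\big((T+n\log\log n)\log T\big).\qquad ∎$$

### A.4 Proof of Proposition 9

It suffices to simulate the first $L>n$ positions in time $\tilde O(L)$, since we can double $L$ and restart until an answer appears. By uniformity and induction over the layers, all filter entries, activations and partial sums have $\log^{O(1)}L$ bits. Computing the first $2L$ filter matrices and all pointwise maps takes time $\tilde O(L)$.

For the convolutions we use the dyadic schedule of [1, 5, 16]. Each layer keeps an array of partial outputs. After position $t-1$ has been processed, let $m$ be the largest power of two dividing $t$. Add the contribution of the sources $[t-m,t)$ to the partial outputs at $[t,t+m)$.

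A pair of positions $s<u$ is covered exactly once, at the midpoint of the smallest dyadic interval containing both. When position $u$ is reached, only its own term is missing, and we add that term directly.

An update of size $m$ is a constant number of products of integer polynomials of degree $O(m)$. Packing the coefficients into integers reduces it to integer multiplication. A multitape machine multiplies $k$-bit integers in time $O(k\log k\log\log k)$ [20], so the arithmetic costs $m\log^{O(1)}L$.

Store the activations, partial outputs and filters on separate tapes. The update touches only $O(m)$ entries around position $t$ and the first $2m$ filter matrices, so head movement obeys the same bound. There are at most $L/m$ updates of size $m$, and $O(\log L)$ sizes. The total time is $\tilde O(L)$. ∎
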